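# A Sharp Threshold for Spurious Minima in Linear Targeted Causal Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

When does descent on a consistency loss find the cause of a phenomenon? For linear Gaussian models, Targeted Causal Reduction (TCR) has a unique exact one-cause solution as soon as the interventions span all directions. We determine how far this guarantee extends from global to local minima of the population loss.

Let $c_1\le c_2$ be the two smallest eigenvalues of the intervention covariance, measured in units of the noise. Let $R^2$ be the share of the target's variance that the true cause explains. Apart from targets aligned with an eigenvector, which we treat separately, the one-cause loss has at most one spurious local minimum. Some such target has one if and only if
$$(1+c_2)(1+R^2c_1)>(1+c_1)^2 .$$
Above this threshold, we construct open sets of identifiable models on which gradient flow from a Gaussian initialization stays almost uncorrelated with the true cause, except with probability exponentially small in the dimension. With $n$ independent blocks, a known alignment and a generic target, the largest possible number of local minima is $2^n$. No continuous discrepancy that vanishes exactly on exact reductions avoids spurious minima in all models. For non-eigenvector targets, however, one added pure-noise variable per cause removes them from the original loss.

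## 1 INTRODUCTION

Targeted Causal Reduction (Kekić et al., 2024) explains a target variable of a large causal model by a few learned causes. The causes are fitted by gradient descent on a consistency loss, which compares how the large and the reduced model respond to shift interventions.

For linear Gaussian models with $d$ intervened variables, Kekić et al. prove that the unintervened setting and $d$ linearly independent interventions determine the one-cause reduction of zero loss. In their one-cause experiments on such models, training finds it. It is natural to hope that the assumptions for identifiability also guarantee successful training.

A small example shows that they do not. Take independent variables $X_1,\dots,X_d$ and a target $Y=X_1+\varepsilon$, with all noise variances equal to one. If the variables are shifted independently with variance one, the true cause $X_1$ is the only local minimum. Now double the variance of the shifts on the irrelevant variables $X_2,\dots,X_d$. The exact reduction remains unique, but every cause that ignores $X_1$ becomes a local minimum. In high dimension, gradient flow is trapped near these causes with overwhelming probability.

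This paper locates the boundary between the two behaviors, for the population loss of linear Gaussian models.

- We find all local minima of the one-cause loss for non-eigenvector targets (Prop. 3.1) and derive the sharp threshold (Prop. 3.2).
- For $n$ independent blocks with known alignment and a generic target, we prove a tight bound of $2^n$ local minima (Prop. 3.4).
- We trace the problem to a second exact reduction that exists when one intervention is missing. This shows that changing the discrepancy cannot cure it (Prop. 3.5).
- We construct models on which gradient flow fails above the threshold, and we remove the spurious minima for non-eigenvector targets (Props. 4.1 and 4.2).

Related work is discussed in App. A, and all proofs are in App. B.

## 2 BACKGROUND

### 2.1 Linear Gaussian low-level models

We use the model of the identifiability result of Kekić et al. (2024). A set $\Omega$ of $d\ge2$ variables receives shifts $i$, drawn from a prior with finite second moments. The target does not feed back into $\Omega$:
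$$X_\Omega:=A_{\Omega\Omega}X_\Omega+U_\Omega+i,\qquad Y=\theta^\top X_\Omega+\varepsilon .$$
Here $I-A_{\Omega\Omega}$ is invertible and $\theta\neq0$. The noises $U_\Omega$ and $\varepsilon$ are independent nondegenerate Gaussians.

Let $\Sigma$ be the covariance of $U_\Omega$. Apply $\Sigma^{-1/2}(I-A_{\Omega\Omega})$ to $X_\Omega$, center all variables, and rescale $Y$. These changes of coordinates preserve local minima, and they give the standard form
$$V\sim\mathcal N(s,I_d),\qquad Y=w^\top V+\varepsilon,\qquad |w|=1,\qquad \varepsilon\sim\mathcal N(0,\sigma^2).$$
The standardized shift $s$ has mean zero and covariance
$$C=\Sigma^{-1/2}\operatorname{Cov}(i)\,\Sigma^{-1/2}.$$
Each of the two identifiability assumptions of Kekić et al. implies $C\succ0$. Every triple $(C,w,\sigma)$ occurs, for instance with no edges inside $\Omega$ and $\Sigma=I$.

**Notation.** The eigenvalues of $C$ are $c_1\le\dots\le c_d$, with orthonormal eigenvectors $e_j$. We put $w_j=w^\top e_j$, $M=I+C$, $m_j=1+c_j$ and $R^2=1/(1+\sigma^2)$. The *true cause* is $w^\top V$. Under any fixed intervention, its squared correlation with a candidate $\tau^\top V$ is
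$$q(\tau)=(\tau^\top w)^2/|\tau|^2 .$$

### 2.2 Consistency loss

A linear one-cause reduction sets $Z=\tau^\top V$ with $\tau\ne0$. It fits the high-level model
$$Z\sim\mathcal N(\mu+\omega^\top s,\;e^{\ell_Z}),\qquad Y\mid Z\sim\mathcal N(\alpha Z+\beta,\;e^{\ell_Y}).$$
The consistency loss $\mathcal L$ is $\mathrm{KL}(\text{true law of }(Y,Z)\,\|\,\text{fitted law})$, averaged over $s$. Define
$$N(u)=(w-u)^\top M(w-u),\qquad D(u)=|w|^2-\frac{(u^\top w)^2}{|u|^2}.$$
The pooled mean square of $Y-\alpha Z$ is $\sigma^2+N(\alpha\tau)$. Under each intervention, $\operatorname{Var}(Y\mid Z)=\sigma^2+D(\tau)$. The chain rule for the KL divergence therefore gives
$$
\begin{aligned}
2\mathcal L={}&\big[|\tau|^2+(\tau-\omega)^\top C(\tau-\omega)+\mu^2\big]e^{-\ell_Z}+\ell_Z-\log|\tau|^2\\
&+\big[\sigma^2+N(\alpha\tau)+\beta^2\big]e^{-\ell_Y}+\ell_Y-\log\big(\sigma^2+D(\tau)\big)-2 .
\end{aligned}\tag{1}
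$$
The loss does not depend on the component of $\omega$ in $\ker C$. Apart from that component, for fixed $\tau$ it has exactly one critical point in the other parameters. This point is their minimizer and is continuous in $\tau$. The loss there is $\frac12\log G(\tau)$, where
$$G(\tau)=\frac{\sigma^2+\min_\alpha N(\alpha\tau)}{\sigma^2+D(\tau)} .\tag{2}$$
Hence the local minima of $\mathcal L$ correspond to those of $G$. We count them, and call them strict, up to rescaling of $\tau$. A local minimum is *spurious* if its loss is positive.

## 3 THEORETICAL ANALYSIS

### 3.1 Local minima with one cause

The local minima are governed by two scalar functions and an interval:
$$H(\nu)=\sum_{j}\frac{m_jw_j^2}{m_j-\nu},\qquad S(\nu)=\frac{(H+\nu H')^2-\nu H'^2}{|H|^3},$$
$$J=\{\nu\in(m_1,m_2):H(\nu)<0\}.$$
The interval $J$ is empty exactly when $c_1=c_2$ or $w_1=0$.

**Proposition 3.1 (Classification).** *Let $C\succ0$, and suppose that $w$ is not an eigenvector of $C$. A spurious minimum exists if and only if $J\ne\emptyset$ and $\inf_JS<1/\sigma^2$. It is then unique and strict, and it is given by*
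$$\tau=w-\frac{H(\nu)}{H'(\nu)}(M-\nu I)^{-1}w,$$
*where $\nu$ is the smallest solution of $S(\nu)=1/\sigma^2$ in $J$.*

A user chooses the interventions without knowing $w$. The next result says which choices are safe.

**Proposition 3.2 (Sharp threshold).** *Fix $C\succ0$ and $\sigma>0$.*

*(a) Some unit vector $w$ that is not an eigenvector of $C$ has a spurious minimum if and only if*
$$(1+c_2)(1+R^2c_1)>(1+c_1)^2 .\tag{3}$$
*In that case, every non-eigenvector $w$ close enough to $e_1$ has one, and its squared correlation $q$ with the true cause tends to zero as $w\to e_1$.*

*(b) If $Cw=cw$, spurious minima exist if and only if $(1+c_d)(1+R^2c)>(1+c)^2$. They all have $q=0$.*

Condition (3) can be rewritten as
$$\frac{c_2}{c_1}>1+\frac{(1-R^2)(1+c_1)}{1+R^2c_1}.$$
The right-hand side lies between $2-R^2$ and $1/R^2$. Thus $c_2/c_1\ge1/R^2$ permits a spurious minimum at every overall strength of the interventions. The tolerated gap between $c_1$ and $c_2$ vanishes as the target becomes noiseless.

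The one-cause linear experiment of Kekić et al. draws noise and shifts from the same standard Gaussian, so $C=I$. By part (b), its population loss has no spurious minimum, which agrees with the convergence they observe.

**Example 3.3 (Doubling irrelevant interventions).** The example of the introduction has $w=e_1$, $\sigma=1$ and $C=\operatorname{diag}(1,2,\dots,2)$. Then
$$G=\frac{9-7q}{(3-q)(2-q)} .$$
This equals $3/2$ at $q=0$, exceeds $3/2$ for $0<q<1/3$, and falls to $1$ at $q=1$. A random direction has $q$ of order $1/d$, so it starts on the wrong side of the barrier.

### 3.2 Local minima with several causes

Suppose that $\Omega$ splits into $n$ blocks, with $A_{\Omega\Omega}$, $\Sigma$ and $\operatorname{Cov}(i)$ block diagonal. Give the learner the correct alignment, so that cause $k$ is a linear function of block $k$. We call this the *aligned $n$-cause problem*. Write $w^{(k)}$, $C_k$, $N_k$ and $D_k$ for the quantities of block $k$. The calculation of Sec. 2.2 now gives
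$$G(\tau_1,\dots,\tau_n)=\frac{\sigma^2+\sum_k\min_\alpha N_k(\alpha\tau_k)}{\sigma^2+\sum_kD_k(\tau_k)} .\tag{4}$$

**Proposition 3.4 (Tight count).** *Let $C\succ0$, and suppose that no $w^{(k)}$ is orthogonal to an eigenvector of $C_k$. Then the aligned $n$-cause problem has at most $2^n$ local minima, up to rescaling of each cause. For every $n$ and $\sigma>0$, the bound is attained on a nonempty open set of such problems with blocks of size two.*

In the extremal examples, every subset of the true causes is missed by one of the local minima.

### 3.3 Other consistency losses

Other approaches to causal abstraction use the Jensen–Shannon divergence (Rischel and Weichwald, 2021; Zennaro et al., 2023) or a maximum over interventions (Beckers et al., 2020). Neither choice avoids the problem.

Call a discrepancy between nondegenerate bivariate Gaussians *admissible* if it is nonnegative, continuous in their means and covariances, and zero exactly when they agree. The KL, Jensen–Shannon and Wasserstein discrepancies are admissible.

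**Proposition 3.5 (No admissible loss is safe).** *Let the shifts $s_0,\dots,s_d$ affinely span a hyperplane with unit normal $e$, where $0<|w^\top e|<1$.*

*(a) These shifts admit exactly two exact linear one-cause reductions, namely $\tau=w$ and $\tau^\dagger=w-(w^\top e)e$.*

*(b) Let the loss be the maximum, or a fixed positively weighted average, of an admissible discrepancy over $d+1$ shifts. Normalize $|\tau|=1$. For all affinely independent shifts close enough to $s_0,\dots,s_d$, the exact reduction is unique, yet the loss has a spurious minimum. This minimum can be chosen to approach $\tau^\dagger/|\tau^\dagger|$ as the perturbation vanishes.*

Part (a) shows that the count of $d$ interventions in the original identifiability result cannot be lowered. The second solution deletes the direction that was never probed. A weak intervention in that direction makes it inexact, but leaves a local minimum behind. For the KL loss, Prop. 3.2 says how strong that intervention has to be.

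## 4 CONSEQUENCES FOR THE LINEAR TCR ALGORITHM

**Random initialization.** We idealize training as gradient flow on (1) in all parameters $(\tau,\omega,\mu,\alpha,\beta,\ell_Z,\ell_Y)$. We take the low-level model to be in standard form already, so the flow runs in its original coordinates.

**Proposition 4.1 (Failure of gradient flow).** *Let $c_1,c_2,\sigma>0$ satisfy (3), and put $C^\circ=\operatorname{diag}(c_1,c_2,\dots,c_2)$ and $w^\circ=(1,0,\dots,0)^\top$. Fix $\delta>0$ and initial values of the five scalar parameters. There are $\eta,\kappa>0$, independent of $d\ge3$, with the following property.*

*Suppose $\|C-C^\circ\|_{\mathrm{op}}+|w-w^\circ|\le\eta$, and initialize $\tau$ and $\omega$ independently from $\mathcal N(0,I_d/d)$. With probability at least $1-\kappa^{-1}e^{-\kappa d}$, the flow satisfies*
$$q(\tau)\le\delta\qquad\text{and}\qquad\mathcal L\ge\tfrac12\log(1+R^2c_1)-\delta\qquad\text{at all times.}$$

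On these models, independent restarts have to be repeated exponentially often.

**Adding a noise variable.** By Prop. 3.1, a spurious minimum requires the target to depend on the most weakly probed direction. We can therefore supply a weakest direction that is known to be irrelevant.

**Proposition 4.2 (Removing spurious minima).** *Consider the aligned $n$-cause problem with $n\ge1$ and $C\succ0$. Suppose that each $w^{(k)}$ is nonzero and is not an eigenvector of $C_k$. Append to each block one independent $\mathcal N(0,1)$ variable that is never intervened on and affects nothing. Then the only local minimum of the consistency loss is the true reduction, which puts zero weight on the added variables.*

This modification needs no further simulation and no knowledge of $C$ or $w$.

## 5 DISCUSSION

Identifiability of linear one-cause TCR is guaranteed by the rank of the interventions. The absence of spurious minima depends on their balance, and for non-eigenvector targets the worst case involves only the two weakest directions. Condition (3) is thus the exact limit for extending the identifiability guarantee to all local minima, uniformly over these targets.

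**Limitations and future work.** Our results concern the population loss, and Prop. 4.1 concerns gradient flow rather than minibatch training. They are lower bounds for the objective and do not assert computational hardness: in this model, regressing $Y$ on $X_\Omega$ recovers the true cause.

Prop. 4.2 gives no convergence rate, and it does not remove the minima of eigenvector targets. We also do not analyze the overlap and balancing penalties used to learn an unknown alignment. In particular, we do not claim to explain the local minima that Kekić et al. report in their two-cause experiment.

# Supplementary Material

## A SUPPLEMENTAL RELATED WORK

Kekić et al. (2025) extend the uniqueness of exact reductions to nonlinear additive noise models, when consistency holds for all shifts. Like the original result, this concerns the zeros of the loss. We know of no earlier classification of its local minima.

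In invariant prediction, Wang et al. (2024) design a different nonconvex objective whose stationary points are globally optimal under their identification conditions. Prop. 3.2 shows that the analogous statement fails for TCR. Huh and Baidya (2022) exhibit multiple local optima of invariant risk minimization in a small linear example, and Gu et al. (2025) prove computational hardness for invariant prediction. Prop. 3.5(a) is in the spirit of the lower bounds of Rosenfeld et al. (2021) on the number of environments.

The closest mathematical precedent is Martínez (1994). He showed that a quadratic on a sphere has at most one local non-global minimizer. He also showed that it has none if the lowest eigenvalue is repeated, or if the linear term is orthogonal to its eigenvector. We borrow the idea of indexing critical points by a scalar multiplier, and Lemma B.2(ii) adapts his localization of that multiplier.

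His theorem does not give Prop. 3.1. Different critical points of (2) lead to different spheres, and the bound of one is known to fail for nearby problem classes (Wang et al., 2021; Song et al., 2021). Removing local minima by adding a dimension is also familiar from trust-region problems and low-rank semidefinite programming (Boumal et al., 2018).

## B PROOFS OF MAIN TEXT RESULTS

### B.1 Critical points

In this subsection $d\ge2$, $C\succeq0$, and $w\neq0$ may have any length. The lemmas therefore apply to each block of (4).

For $u\ne0$ and $r=w-u$, Pythagoras' theorem gives
$$N(u)-D(u)=r^\top Cr+\frac{(u^\top r)^2}{|u|^2}.\tag{5}$$
For $\lambda>0$, define
$$\Psi_\lambda(\tau)=\min_\alpha N(\alpha\tau)-\lambda D(\tau),\qquad \Phi_\lambda(u)=N(u)-\lambda D(u)\quad(u\neq0).$$
The difference $G-\lambda$ has the sign of $\Psi_\lambda-\sigma^2(\lambda-1)$. So $\tau$ is a (strict) local minimum of $G$ with value $\lambda$ if and only if it is a (strict) local minimum of $\Psi_\lambda$ with value $\sigma^2(\lambda-1)$. For (4), the same reasoning shows that each $\tau_k$ must be a local minimum of its own $\Psi_{k,\lambda}$, with
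$$\sum_k\Psi_{k,\lambda}(\tau_k)=\sigma^2(\lambda-1).\tag{6}$$

On each line through the origin, $\Phi_\lambda$ is a strictly convex quadratic. Its minimizer is $\alpha(\tau)\tau$, where $\alpha(\tau)=\tau^\top Mw/\tau^\top M\tau$ is continuous. Hence the (strict) local minima of $\Psi_\lambda$ with $\alpha(\tau)\neq0$ correspond to the (strict) local minima of $\Phi_\lambda$. The first lemma covers the remaining case.

**Lemma B.1.** *If $\tau$ is a local minimum of $\Psi_\lambda$ and $\alpha(\tau)=0$, then $\tau\perp w$ and $w$ is an eigenvector of $M$.*

*Proof.* Up to a constant,
$$\Psi_\lambda(\tau)=-\frac{(\tau^\top Mw)^2}{\tau^\top M\tau}+\lambda\frac{(\tau^\top w)^2}{|\tau|^2}.$$
The first term has zero gradient when $\alpha(\tau)=0$, so the second does too. Thus $\tau$ is parallel or orthogonal to $w$. It is not parallel, because $w^\top Mw>0$. If $w$ were not an eigenvector, some $x\perp w$ would have $x^\top Mw\ne0$. Moving $\tau$ along $x$ would then strictly decrease $\Psi_\lambda$. ∎

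For $\nu>0$ outside the spectrum of $M$, write $W=(M-\nu I)^{-1}$. Then $H=w^\top MWw$ and $H'=w^\top MW^2w>0$. Define
$$k(\nu)=\frac H{H'},\qquad u(\nu)=w-kWw,\qquad \lambda(\nu)=\frac{(\nu+k)^2}{\nu},\qquad \varphi(\nu)=-\frac{k^2H}{\nu}.$$
Note that $u(\nu)=0$ if and only if $w$ is an eigenvector.

**Lemma B.2.** *Let $u_0$ be a critical point of $\Phi_\lambda$. Put $b=u_0^\top w/|u_0|^2$, and call $\nu=\lambda b^2$ the multiplier of $u_0$. Then $\nu>0$, and the following hold.*

1. *If $\nu\le m_1$, then $\Phi_\lambda(u_0)\le0$.*
2. *If $u_0$ is a local minimum and $\nu>m_1$, then $\nu<m_2$.*
3. *If $u_0\ne w$ and $\nu$ is not an eigenvalue of $M$, then $H(\nu)\neq0$ and*
$$u_0=u(\nu),\quad\lambda=\lambda(\nu),\quad\Phi_\lambda(u_0)=\varphi(\nu),\quad D(u_0)=\frac{kH}{\nu+k}.$$

*Conversely, suppose that $w$ is not an eigenvector, that $\nu>0$ is not an eigenvalue, and that $H(\nu)\neq0$. Then $u(\nu)$ is a critical point of $\Phi_{\lambda(\nu)}$ with multiplier $\nu$.*

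We refer to the three parts as (i), (ii) and (iii).

*Proof.* Write $b(u)=u^\top w/|u|^2$. Since $|w-bu|^2=D(u)+|u|^2(b(u)-b)^2$, we have
$$\Phi_\lambda(u)=\big[N(u)-\lambda|w-bu|^2\big]+\lambda|u|^2(b(u)-b)^2 .$$
The last term and its gradient vanish at $u_0$. The bracket is a quadratic with Hessian $2(M-\nu I)$. Criticality is therefore equivalent to
$$M(w-u_0)=\lambda b\,(w-bu_0).\tag{7}$$
For $u=u_0+x$, we obtain the exact identity
$$\Phi_\lambda(u)-\Phi_\lambda(u_0)=x^\top(M-\nu I)x+\lambda|u|^2(b(u)-b)^2 .\tag{8}$$
If $b$ were zero, (7) would give $u_0=w$ and hence $b=1$. So $b\ne0$ and $\nu>0$.

**Part (i).** By (8), $\Phi_\lambda(u_0)\le\Phi_\lambda(w)=0$.

**Part (ii).** Put $g=w-2bu_0$, which satisfies $|g|=|w|>0$. For a unit vector $x$ and $h=g^\top x/b$, direct expansion gives $b(u_0+hx)=b$, provided $u_0+hx\neq0$.

Suppose $\nu>m_1$ and $\nu\ge m_2$. The form $x^\top(M-\nu I)x$ is then negative on a dense subset of $\operatorname{span}(e_1,e_2)$. This plane contains a unit vector orthogonal to $g$. Since negativity is an open condition, there are unit vectors $x\in\mathbb R^d$ with negative form and with $g^\top x$ nonzero but arbitrarily small. By (8), the points $u_0+hx$ have smaller value than $u_0$ and come arbitrarily close to it. This contradicts local minimality.

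**Part (iii).** Let $r=w-u_0$ and $k=\lambda b-\nu$. Equation (7) reads $(M-\nu I)r=kw$, so $r=kWw$ with $k\ne0$. It also gives $u_0^\top Mr=0$, that is, $kH=k^2H'$. Hence $k=H/H'$.

The equations $\lambda b=\nu+k$ and $\lambda b^2=\nu$ give $\lambda=\lambda(\nu)$. Finally, $N(u_0)=kH$, and (7) gives
$$D(u_0)=w^\top(w-bu_0)=\frac{kH}{\nu+k}.$$
These values yield $\Phi_\lambda(u_0)=\varphi(\nu)$.

**Converse.** For $u=u(\nu)$ and $r=w-u$, we have $Mr=(\nu+k)w-\nu u$ and $u^\top Mr=0$. Thus $(\nu+k)\,b(u)=\nu$, and (7) follows with $\lambda=\lambda(\nu)$. ∎

Parts (i)–(iii) have the following consequence:

> **(∗)** A local minimum of $\Phi_\lambda$ with positive value equals $u(\nu)$ for some $\nu\in J$, and $\lambda=\lambda(\nu)$.

To decide which points $u(\nu)$ are minima, put
$$P=-1/H,\qquad K=2\nu PP''+PP'-\nu P'^2 .$$

**Lemma B.3.** *Suppose that $w$ is not an eigenvector.*

1. *Away from the zeros of $H$, we have $P'>0$, and $K'$ has the sign of $P$ for $\nu>0$. To the left of all zeros of $H$, we have $P''>0$.*
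2. *Along the curve of critical points,*
$$\lambda'=\frac{(\nu+k)K}{\nu^2P'^2},\qquad\varphi'=-D(u(\nu))\,\lambda',\qquad D(u(\nu))=\frac1{\nu P'-P}.$$
3. *Let $\nu\in(m_1,m_2)$ and $H(\nu)\ne0$. The Hessian of $\Phi_{\lambda(\nu)}$ at $u(\nu)$ is positive definite if $K/P<0$. It has a negative eigenvalue if $K/P>0$. The Hessian of $\Phi_\lambda$ at $w$ has a negative eigenvalue if $\lambda\in(m_1,m_2)$ and $H(\lambda)>0$.*

*Proof.* **Part (i).** The function $H$ has at least two poles and increases between them. Its zeros $z_l$ are therefore simple, and they interlace the poles. Partial fractions give
$$P(\nu)=a_0+a_1\nu+\sum_l\frac{\rho_l}{z_l-\nu},\qquad a_1=\frac1{w^\top Mw}>0,\quad\rho_l=\frac1{H'(z_l)}>0 .$$
The sum is nonempty and each $z_l$ is positive. This proves the claims about $P'$ and $P''$. Moreover,
$$K'=P\,(3P''+2\nu P''')=6P\sum_l\frac{\rho_l(z_l+\nu)}{(z_l-\nu)^4}.$$

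**Part (ii).** We have $k=-P/P'$ and $1+k'=PP''/P'^2$. The first and third formulas follow by substitution. For the second, differentiate $\varphi(\nu)=\Phi_{\lambda(\nu)}(u(\nu))$ and use criticality.

**Part (iii).** By (8), half the Hessian at a critical point $u_0$ is
$$M-\nu I+\lambda\,gg^\top/|u_0|^2 .$$
For $\nu\in(m_1,m_2)$, interlacing shows that all its eigenvalues except possibly the smallest are positive. Since $\det(M-\nu I)<0$, the matrix determinant lemma shows that the smallest eigenvalue has the sign of $-\Delta$, where
$$\Delta=|bu_0|^2+\nu\,g^\top Wg .$$
Put $Q=MW=I+\nu W$. From $|g|=|w|$ and $|bu_0|^2=|w|^2-D(u_0)$, we get
$$\Delta=g^\top Qg-D(u_0).$$
At $u_0=w$ we have $\nu=\lambda$ and $g=-w$, so $\Delta=H(\lambda)$.

At $u_0=u(\nu)$, put $a=k/(\nu+k)=H/(H+\nu H')$. Equation (7) gives $g=2aQw-w$ and $D(u_0)=aH$. Also,
$$w^\top Qw=H,\qquad w^\top Q^2w=H+\nu H',\qquad w^\top Q^3w=H+2\nu H'+\tfrac12\nu^2H'' .$$
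Substitution yields
$$\Delta=4a^2\,w^\top Q^3w-3H-aH=a^2\nu\Big(H'+2\nu H''-\frac{3\nu H'^2}{H}\Big)=\frac{a^2\nu K}{P^3}.\qquad∎$$

### B.2 Proof of Proposition 3.1

By Lemma B.1 and (∗), every spurious minimum is $u(\nu)$ for some $\nu\in J$, with $\varphi(\nu)=\sigma^2(\lambda(\nu)-1)$. So assume $J\neq\emptyset$. Then $J$ is an open interval with left endpoint $m_1$, lying to the left of all zeros of $H$. On $J$ we have $P>0$, $\varphi>0$ and
$$\frac{\lambda-1}{\varphi}=\frac{\big((\nu+k)^2-\nu\big)P}{k^2}=S .\tag{9}$$
The spurious minima are thus exactly the points $u(\nu)$, $\nu\in J$, that satisfy $S(\nu)=1/\sigma^2$ and locally minimize $\Phi_{\lambda(\nu)}$.

**A lower bound on $S$.** The function $P$ is convex on $J$ and $P(m_1)=0$. Hence
$$0<-k=P/P'\le\nu-m_1,\qquad\text{so}\qquad\nu+k\ge m_1 .$$
Since $|w|=1$, we also have $-H\le m_1/(\nu-m_1)$, that is, $P\ge(\nu-m_1)/m_1$. Inserting these bounds in (9) gives
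$$S(\nu)\ge S_0(\nu):=\frac{m_1^2-\nu}{m_1(\nu-m_1)}\qquad\text{for }\nu\in J\text{ with }\nu<m_1^2 .\tag{10}$$
As $m_1>1$, it follows that $S\to\infty$ when $\nu\downarrow m_1$.

**Which points are minima.** By Lemma B.3(i), $K$ increases strictly on $J$. Its value at the left endpoint is $-m_1P'(m_1)^2<0$. So $J_-=\{\nu\in J:K(\nu)<0\}$ is a nonempty open initial segment of $J$. For $\nu\in J_-$, the point $u(\nu)$ is a strict local minimum by Lemma B.3(iii).

Now let $\nu_0\in J\setminus J_-$ and $\lambda_0=\lambda(\nu_0)$. For $\nu>\nu_0$ in $J$, Lemma B.3(ii) gives $\lambda(\nu)>\lambda_0$. It also shows that $D(u(\nu))$ has negative derivative, because $(\nu P'-P)'=\nu P''>0$. Criticality of $u(\nu)$ then gives
$$\frac{d}{d\nu}\Phi_{\lambda_0}(u(\nu))=\big(\lambda(\nu)-\lambda_0\big)\frac d{d\nu}D(u(\nu))<0 .$$
Hence $u(\nu_0)$ is not a local minimum.

**Counting.** By (9) and Lemma B.3(ii),
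$$S'=\lambda'\,\frac{\varphi+(\lambda-1)D}{\varphi^2}=\lambda'\,\frac{N-D}{\varphi^2},$$
where $N$ and $D$ are evaluated at $u(\nu)\neq w$. By (5), $N-D>0$, so $S'$ has the sign of $K$.

Thus $S$ decreases strictly on $J_-$, from $\infty$ to $\inf_JS$, and it increases on the rest of $J$. The equation $S=1/\sigma^2$ has a solution in $J_-$ exactly when $\inf_JS<1/\sigma^2$. That solution is unique in $J_-$ and is the smallest one in $J$. ∎

### B.3 Proof of Proposition 3.2

For $m>1$, put
$$m^*(m)=\frac{m^2(1+\sigma^2)}{m+\sigma^2}=\frac{m^2}{1+R^2(m-1)}\in(m,m^2).$$
Condition (3) says that $m_2>m^*(m_1)$. The function $S_0$ decreases strictly on $(m_1,\infty)$ and equals $1/\sigma^2$ at $m^*(m_1)$.

**Necessity in (a).** By (10), $S(\nu)>1/\sigma^2$ for all $\nu\in J$ below $m^*(m_1)$. The multiplier of a spurious minimum therefore satisfies $m^*(m_1)\le\nu<m_2$.

**Sufficiency in (a).** Fix $\bar\nu\in(m^*(m_1),m_2)$ and let $w\to e_1$. On $[m^*(m_1),\bar\nu]$, the functions $P$ and $P'$ converge uniformly to $(\nu-m_1)/m_1$ and $1/m_1$. So eventually $\bar\nu\in J$, and $S(\bar\nu)\to S_0(\bar\nu)<1/\sigma^2$.

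For non-eigenvectors $w$ near $e_1$, Prop. 3.1 then gives a spurious minimum with multiplier in $[m^*(m_1),\bar\nu]$. Such vectors exist because $c_1<c_2$. The squared correlation at the minimum is
$$q=1-D(u(\nu))=1-\frac1{\nu P'-P}\longrightarrow0 .$$

**Part (b).** Let $Mw=mw$. Then $u(\nu)=0$, so (∗) excludes spurious minima with $\alpha\neq0$. By Lemma B.1, the remaining candidates satisfy $\tau\perp w$. At these points $G$ equals $\lambda_0=(\sigma^2+m)/(\sigma^2+1)>1$. For any unit vector $\tau$,
$$\big(G(\tau)-\lambda_0\big)\big(\sigma^2+D(\tau)\big)=q(\tau)\,\lambda_0\Big(1-\frac{m^*(m)}{\tau^\top M\tau}\Big).\tag{11}$$
If $m_d>m^*(m)$, then $e_d\perp w$, and (11) is nonnegative near $e_d$. So $e_d$ is a spurious minimum.

If $m_d\le m^*(m)$, then $q>0$ implies $\tau^\top M\tau\le qm+(1-q)m_d<m^*(m)$. So $G<\lambda_0$ off the hyperplane $w^\perp$, and no candidate is a local minimum. ∎

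### B.4 Proof of Proposition 3.4

**Two branches per block.** A block of size one has a single direction and contributes zero to (6). Consider a larger block and drop its index. By assumption, its eigenvalues are simple and all $w_j$ are nonzero. Thus $w$ is not an eigenvector, and $H$ has exactly one zero $z$ in $(m_1,m_2)$.

By Lemmas B.1 and B.2, each local minimum of $\Psi_\lambda$ comes from a local minimum $u_0$ of $\Phi_\lambda$ with multiplier $\nu<m_2$. We claim that $u_0$ is $w$ or $u(\nu)$.

Only the case $\nu=m_1$ needs an argument. The first coordinate of $(M-m_1I)r=(\lambda b-\nu)w$ gives $\lambda b=\nu$, so $b=1$ and $\lambda=m_1$. Then $r$ is parallel to $e_1$ and $r^\top(w-r)=0$. So $r=0$ or $r=w_1e_1$. The second possibility is the smooth extension of $u(\nu)$ to $\nu=m_1$, because $k(\nu)/(m_1-\nu)\to1$.

We now sort these minima into two branches. Throughout $(0,m_2)$ we have $\nu+k>0$. This was shown for $\nu\in J$ in App. B.2, by an argument that does not use $|w|=1$, and $k\ge0$ elsewhere.

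*First branch: the points $u(\nu)$ with $0<\nu<z$ and $K(\nu)\le0$.* We have $K(0)=P(0)P'(0)<0$. By Lemma B.3(i), $K$ decreases on $(0,m_1)$ and increases strictly on $(m_1,z)$. These $\nu$ therefore form an interval on which $\lambda(\nu)$ decreases strictly. By Lemma B.3(iii), the branch contains all local minima $u(\nu)$ with $\nu<z$.

*Second branch: the point $w$ for $\lambda\le z$, followed by the points $u(\nu)$ with $z<\nu<m_2$ and $K(\nu)\ge0$.* On $(z,m_2)$ we have $P<0$, so $K$ decreases strictly. These $\nu$ therefore form an initial segment of $(z,m_2)$ on which $\lambda(\nu)$ increases strictly. As $\nu\downarrow z$, we have $u(\nu)\to w$ and $\lambda(\nu)\to z$. By Lemmas B.2(ii) and B.3(iii), this branch contains all remaining local minima.

Each branch is thus a continuous curve indexed by an interval of values of $\lambda$. Its critical value is nonincreasing in $\lambda$, by Lemma B.3(ii) and because $\Phi_\lambda(w)=0$.

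**Upper bound.** Choose one branch in each block. The left side of (6) is then nonincreasing in $\lambda$, while the right side increases strictly. So each of the at most $2^n$ choices gives at most one local minimum.

**Lower bound.** Let $C_k=\operatorname{diag}(1,4)$ and $w^{(k)}=(1,0)^\top/\sqrt n$ in every block. Let $q_k$ be the squared cosine of the angle between $\tau_k$ and $w^{(k)}$. Then
$$n\,\Psi_{k,\lambda}=(1-q_k)\Big(\frac{10}{5-3q_k}-\lambda\Big).$$
Choose each $q_k\in\{0,1\}$, and let $f$ be the fraction of zeros. The value of $G$ is $\lambda=(\sigma^2+2f)/(\sigma^2+f)\in[1,2)$.

The derivative of the display in $q_k$ is $\lambda-4/5>0$ at $0$ and $\lambda-5<0$ at $1$. As a function of the angles, $G$ therefore has a nondegenerate local minimum at each of the $2^n$ choices. By the implicit function theorem, these minima persist under small changes of the $C_k$ and $w^{(k)}$. An open dense set of such changes satisfies the hypothesis of the proposition. ∎

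### B.5 Proof of Proposition 3.5

**Part (a).** Put positive prior weight on every shift, so that $\ker C=\mathbb Re$. A direction $\tau$ gives an exact reduction if and only if $N(\alpha\tau)=D(\tau)$ for some $\alpha$. The value $\alpha=0$ is impossible, because $N(0)-D(\tau)\ge w^\top Cw>0$.

For $u=\alpha\tau\ne0$, identity (5) requires $r\in\mathbb Re$ and $r^\top(w-r)=0$. The solutions are $r=0$ and $r=(w^\top e)e$. The same argument shows that $w$ is the only exact reduction when $C\succ0$.

**Part (b).** For affinely independent shifts, $(\mu,\omega)$ is in linear bijection with the fitted means $\zeta_j=\mu+\omega^\top s_j$, $j=0,\dots,d$. Use the $\zeta_j$ as parameters. The loss is then jointly continuous in the parameters and the shifts, and it remains defined for affinely dependent shifts.

Consider the given shifts $s_0,\dots,s_d$. A zero of the loss has $\zeta_j=\tau^\top s_j$, so it is an exact linear reduction, and $\tau$ determines all other parameters. By part (a), the zero with direction $\tau^\dagger$ is isolated.

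Take a small closed ball around this zero that contains no other zero and no direction $\pm w$. The loss has a positive minimum on the boundary of the ball. By uniform continuity, for nearby shifts the loss at the center is still below all boundary values. So the ball contains an interior local minimum.

If the nearby shifts are affinely independent, only $\pm w$ is exact, so this minimum has positive loss. The ball can be taken arbitrarily small. ∎

### B.6 Proof of Proposition 4.1

**Bounded trajectories.** The loss (1) is invariant under
$$(\tau,\omega,\mu,\alpha,\ell_Z)\mapsto(e^h\tau,\,e^h\omega,\,e^h\mu,\,e^{-h}\alpha,\,\ell_Z+2h).$$
As usual for scale symmetries (Kunin et al., 2021), differentiating at $h=0$ shows that gradient flow conserves
$$E=|\tau|^2+|\omega|^2+\mu^2-\alpha^2+4\ell_Z .$$
Let $C\succ0$. By (1), an upper bound on the loss bounds each of
$$\ell_Z-\log|\tau|^2,\qquad|\omega|/|\tau|,\qquad\mu/|\tau|,\qquad\alpha|\tau|,\qquad\beta,\qquad\ell_Y .$$
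Under these bounds, $E\to+\infty$ as $|\tau|\to\infty$, and $E\to-\infty$ as $|\tau|\to0$. Each trajectory therefore stays in a compact subset of $\{\tau\ne0\}$. It exists for all times and has a critical limit point.

**A reference trajectory.** Take $(C,w)=(C^\circ,w^\circ)$. Start with $\tau$ and $\omega$ orthonormal and orthogonal to $w^\circ$, and with the given scalar parameters. The loss is invariant under orthogonal maps of $(\tau,\omega)$ that preserve the first coordinate axis, including the reflection of that axis. So $\tau$ and $\omega$ remain in their initial plane. Up to rotation, the trajectory depends neither on that plane nor on $d$.

At a critical point with $\tau\perp w^\circ$, the loss is
$$L_0=\tfrac12\log G(\tau)=\tfrac12\log(1+R^2c_1).$$
Hence the loss along the reference trajectory decreases to $L_0$.

**A barrier.** Let $q^\circ(\tau)=(\tau^\top w^\circ)^2/|\tau|^2$. By (3), we can choose $0<\delta'<\min(\delta/2,1)$ with
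$$\delta'm_1+(1-\delta')m_2>m^*(m_1).$$
For the reference model, (11) gives $\mathcal L\ge L_0$ on $\{q^\circ\le\delta'\}$. It also gives $\mathcal L\ge L_0+3\gamma$ on $\{q^\circ=\delta'\}$, for some $\gamma>0$ independent of $d$.

Near the reference model, $G$ is Lipschitz in $(C,w)$, uniformly in $\tau$ and $d$. So for small $\eta$ the perturbed model satisfies:

- $\mathcal L\ge L_0+2\gamma$ on $\{q^\circ=\delta'\}$;
- $\mathcal L\ge L_0-\delta$ and $q\le\delta$ on $\{q^\circ\le\delta'\}$.

**Comparison.** Choose a time $T$ at which the reference loss is below $L_0+\gamma$. The loss (1) is a smooth function of the five scalar parameters and of the six numbers
$$|\tau|^2,\quad(\tau-\omega)^\top C(\tau-\omega),\quad\tau^\top w,\quad\tau^\top M\tau,\quad\tau^\top Mw,\quad w^\top Mw .$$
In a fixed tube around the reference trajectory, its gradient is therefore Lipschitz in the parameters and in $(C,w)$, with constants independent of $d$.

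By Grönwall's inequality, we can shrink $\eta$, independently of $d$, so that the following holds. Any perturbed trajectory that starts within $\eta$ of a reference starting point has $q^\circ<\delta'$ on $[0,T]$, and has loss below $L_0+2\gamma$ at time $T$. Since the loss never increases, this trajectory never reaches $\{q^\circ=\delta'\}$. Both claimed inequalities thus hold at all times.

**Initialization.** Apply the standard Gaussian and chi-square tail bounds. The numbers $|\tau|^2-1$, $|\omega|^2-1$, $\tau^\top\omega$, $\tau^\top w^\circ$ and $\omega^\top w^\circ$ are all smaller in absolute value than any fixed tolerance, except with probability at most $\kappa^{-1}e^{-\kappa d}$ for a suitable $\kappa>0$. For a small enough tolerance, Gram–Schmidt orthogonalization gives a reference starting point within distance $\eta$. ∎

### B.7 Proof of Proposition 4.2

In each enlarged block, the smallest eigenvalue of $M$ is $1$. It is simple, and its eigenvector is the added coordinate. That coordinate is orthogonal to $w^{(k)}$, so $J=\emptyset$. The vector $w^{(k)}$ is still not an eigenvector.

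Take a local minimum of (4), with value $\lambda\ge1$. By Lemma B.1, each $\alpha(\tau_k)$ is nonzero. By (∗), each $\Psi_{k,\lambda}(\tau_k)$ is nonpositive. Equation (6) then forces $\lambda=1$.

By (5), every residual $r_k=w^{(k)}-\alpha(\tau_k)\tau_k$ lies along the added coordinate and satisfies $r_k^\top(w^{(k)}-r_k)=0$. Since $r_k\perp w^{(k)}$, this gives $r_k=0$. ∎
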